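\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the feedback rate and queue backlog of random access multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much feedback a random access source needs in order to multicast near its Shannon rate while keeping a short queue. The sources always contend for an erasure channel, and the number of destinations is fixed. Feedback is error-free, public, and independent of packet contents. A packet may leave the buffer, not necessarily in order, once the source knows that all destinations can decode it. Let the arrival rate be $\delta$ below the Shannon rate, and let the mean backlog $Q$ lie between suitable constant multiples of $1/\delta$ and $1/\delta^2$. We determine the least entropy rate of the feedback up to constant factors. It is $Q^{-1}\log(1/(\delta^2Q))$ if one destination is the bottleneck, and $Q^{-1}\log^2(1/(\delta^2Q))$ if two destinations with different erasure patterns tie as bottlenecks. The lower bounds hold for all codes, linear or not, and binary linear codes attain them. In particular, the optimal order of backlog, $1/\delta$, is reached with a feedback rate that vanishes with $\delta$.
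\end{abstract}

\section{Introduction}

Feedback does not raise the capacity of an erasure channel, but it shortens the queue at the sender. How much of it is needed? Suppose that packets arrive at a rate $\delta$ below capacity. If the receiver reports on every slot, retransmission keeps the mean backlog at order $1/\delta$, which is the best possible. The sender can instead transmit random linear combinations of a block of $K$ packets until the receiver acknowledges the block. This wastes $O(1)$ slots per block on average. A blocklength of order $1/\delta$ therefore gives the same order of backlog with one acknowledgement per block.

For {\it multicast} this argument can fail. Shrader and Ephremides \cite{SE} compared retransmission and random linear coding in a random access system with two sources and two destinations. They found that retransmission falls short of the Shannon capacity region, while coding approaches it as $K$ grows. When two destinations are equally weak, however, their decoding times differ by about $\sqrt K$ slots, and the first to finish gains nothing from those slots. The blocklength must then be of order $1/\delta^2$. Such a tie occurs all along the boundary of the capacity region in the first numerical example of \cite{SE}.

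Earlier work has mostly fixed the form of the feedback. With a report in every slot, Durvy, Fragouli and Thiran \cite{DFT} achieved full throughput and instant decoding for two receivers. Sundararajan, Shah and M\'edard \cite{SSM} noted that this gives delay of order $1/\delta$, and conjectured the same for a scheme with three receivers. They also obtained a queue of that order for any number of receivers by dropping packets before they are decoded. Block acknowledgements with many receivers were analyzed in \cite{SES}, and periodic feedback on a single link in \cite{JKW}.

The closest information-theoretic results concern a single message. A stop signal removes the square-root penalty on a point-to-point channel \cite{PPV}. Trillingsgaard, Yang, Durisi and Popovski \cite{Stop} showed, under mild conditions, that it fails to do so when two receivers tie. They removed the penalty with full feedback on channels where the input distribution can favor either receiver \cite{Full}. An erasure channel offers no such choice.

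In this work we treat feedback as a resource, measured by its entropy rate, and determine its trade-off with throughput and mean backlog up to constant factors. We assume that sources always contend, that feedback is public, and that packets may depart out of order. With a single bottleneck, random linear coding with coarsely timed acknowledgements is optimal. A tie squares the number of feedback bits needed per $Q$ slots. The policy that attains this bound postpones small sets of packets, for times of many different scales, so that the fluctuations of different blocks cancel.

\section{System model}

Source $n$ transmits in each slot with a fixed probability $p_n$, and sends a dummy packet if it has nothing else to send. This is the dominant-system convention of \cite{RE}. Each source then sees a memoryless channel, so we study one source and drop its index.

There are $M$ destinations. Let $a_t$ be the Bernoulli($p$) indicator that the source transmits in slot $t$, where $p>0$. Let $\sigma_t^{(m)}$ indicate that a transmission in this slot would reach destination $m$. The vectors $\sigma_t\in\{0,1\}^M$ are i.i.d., and their coordinates may be dependent. Put
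\[
\omega_t=a_t\sigma_t,\quad q_m=\E\sigma_t^{(m)},\quad q=\min_m q_m,\quad c_m=pq_m,\quad c=pq,
\]
and assume $0<q<1$. For source 1 in \cite{SE} we have $q_m=(1-p_2)q_{1|1}^{(m)}+p_2q_{1|1,2}^{(m)}$, and $c$ is the Shannon rate in \cite[Corollary 2]{SE}. The channel is {\it tied} if two destinations satisfy $q_m=q_{m'}=q$ and $\Pr\{\sigma_t^{(m)}\ne\sigma_t^{(m')}\}>0$. Otherwise it is {\it untied}.

Packets arrive at an initially empty buffer as a Bernoulli process of rate $\lambda$. Their contents are independent uniform strings of $u$ bits. Let $U$ consist of three independent parts: the arrival times, the indicators $a_t$, and shared randomness. The contents, $U$ and $(\sigma_t)$ are mutually independent. As in \cite{SE}, headers are not charged; we model this by making $U$ available to the destinations. A {\it policy} acts causally, subject to three rules.
\begin{enumerate}
\item At the end of slot $t$ the destinations may send messages, which the source and all destinations hear without error. A message depends only on $U$, earlier messages, and its sender's erasure pattern. We write $F^t$ for the transcript through slot $t$, including the times of the messages.
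\item The input $X_t\in\{0,1\}^u$ is any function of $U$, $F^{t-1}$ and the contents of the packets that have arrived. It is constant if $a_t=0$.
\item The set $\D_t$ of packets that have departed by the end of slot $t$ is determined by $(U,F^t)$. Every destination must be able to recover these packets without error from $(U,F^t)$ and its receptions.
\end{enumerate}
Let $\R_t$ be the set of packets that remain in the buffer. The {\it backlog} and the {\it feedback rate} of the policy are
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E|\R_t|
\qquad\text{and}\qquad
f=\limsup_{T\to\infty}\frac1T H(F^T\mid U).
\]
Thus an acknowledgement is charged for the information in its timing.

Logarithms are natural unless marked. The positive constants $C$ and $\kappa$ may change between appearances. These, and all implied constants, depend only on $M$, $p$ and the law of $\sigma_t$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_k$ for the $L^k$ norm.

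We use two standard inequalities. For martingale differences $\xi_i$ in $\mathbb R^M$, the inequalities of Burkholder \cite{Bur} and Minkowski give
\begin{equation}\label{eq:burk}
\Big\|\sum_i\xi_i\Big\|_8^2\le C\sum_i\|\xi_i\|_8^2 .
\end{equation}
For i.i.d.\ bounded real $\xi_i$ with mean zero and positive variance, comparison of second and fourth moments gives
\begin{equation}\label{eq:khin}
\E\Big|\sum_i\alpha_i\xi_i\Big|\ge\kappa\Big(\sum_i\alpha_i^2\Big)^{1/2}
\end{equation}
for all real $\alpha_i$, with $\kappa$ depending on the law of $\xi_i$.

\section{Minimum feedback rate}

Let $f^*(\delta,Q)$ be the infimum of the feedback rates of policies with backlog at most $Q$ when $\lambda=c-\delta$. Throughout, we put
\[
x=\frac1{\delta^2Q}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that, whenever $C_0/\delta\le Q\le1/(C_0\delta^2)$,
\[
f^*(\delta,Q)=
\begin{cases}
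\Theta(Q^{-1}\log x)&\text{if the channel is untied},\\
\Theta(Q^{-1}\log^2x)&\text{if the channel is tied}.
\end{cases}
\]
Both orders are attained by binary linear policies.
\end{theorem}

No policy has backlog below $\lambda(1-c)/\delta$, as we check in Section \ref{sec:rank}. At the other end, block coding gives backlog $O(1/\delta^2)$ on every channel. The theorem covers the range between these, up to constants. Its lower end gives the following.

\begin{cor}
As $\delta\to0$, the least feedback rate that gives backlog at most $C_0/\delta$ is $\Theta(\delta\log(1/\delta))$ on an untied channel and $\Theta(\delta\log^2(1/\delta))$ on a tied channel.
\end{cor}

The upper bounds are proved in Sections \ref{sec:rlc} and \ref{sec:defer}, and the lower bounds in Section \ref{sec:lower}.

\section{Upper bound: random linear coding}\label{sec:rlc}

Both of our policies have positive integer parameters $h$ and $J$, and blocklength
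\[
K=h^22^J.
\]
They work in frames and waste $O(h)$ slots per frame on average. At the start of each frame the source admits $P$ waiting packets into service, adding dummies if there are too few. Dummies are coded and decoded like other packets. A {\it coded packet} of a set is a linear combination of its packets with independent uniform binary coefficients. The following lemma is proved in Appendix \ref{app:queue}.

\begin{lemma}\label{lem:queue}
Suppose that $K\le P=O(K)$ and that $O(K)$ admitted packets are in the buffer at any time. Suppose that the frame lengths $\tau_i\ge K$ are identically distributed and independent of the arrivals. Suppose also that, for some integer $1\le D\le2^J$, each $\tau_i$ is independent of $(\tau_l)_{l\le i-D}$, and
\[
\E\tau_i\le P/c+O(h),\qquad D\Var\tau_i=O(K).
\]
Then there is a constant $C_1$ such that the backlog is at most $C_1K$ whenever $\delta K\ge C_1h$.
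\end{lemma}

Given $\delta$ and $Q$ as in Theorem \ref{thm:main}, we take
\begin{equation}\label{eq:par}
h=\lfloor\delta Q/(2C_1^2)\rfloor,\qquad J=\lfloor\log_2(Q/(C_1h^2))\rfloor .
\end{equation}
For large $C_0$ these are positive, and $J=\log_2x+O(1)$. Moreover $Q/2<C_1K\le Q$ and $\delta K\ge C_1h$. The first $T$ slots lie in the first $\lceil T/K\rceil$ frames. It therefore suffices to find policies that satisfy the hypotheses of Lemma \ref{lem:queue} and have feedback entropy $O(J)$ per frame in the untied case and $O(J^2)$ per frame in the tied case.

For an untied channel we use the coding policy of \cite{SE} with $P=K$, but allow acknowledgements only once every $h$ slots. The frames are i.i.d., so $D=1$. The number of uniform vectors needed to span $\mathbb F_2^K$ is a sum of independent geometric variables with parameters $1-2^{-l}$, $1\le l\le K$. It has mean $K+O(1)$ and variance $O(1)$. Hence the decoding time $\tau^{(m)}$ of destination $m$ has mean $K/c_m+O(1)$ and variance $O(K)$.

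Let $c_1=c$. If $c_m=c$, then $\tau^{(m)}=\tau^{(1)}$ because the channel is untied. If $c_m>c$, then $\tau^{(m)}-\tau^{(1)}$ has mean $-\gamma\le-\kappa K$. The inequality $y^+\le(y+\gamma)^2/(4\gamma)$ gives $\E(\tau^{(m)}-\tau^{(1)})^+=O(1)$. It follows that $\E\tau_i\le K/c+O(h)$ and $\Var\tau_i=O(K)$.

The feedback in a frame is described by the $M$ integers $\lceil\tau^{(m)}/h\rceil$. Each has variance $O(2^J)$, and so has entropy $O(J)$. This proves the untied upper bound.

\section{Upper bound: deferred coding}\label{sec:defer}

The policy in this section works on every channel. Destination $m$ discards each reception with probability $1-c/c_m$. In this section $\omega_t$ denotes the receptions that are kept, so that all its coordinates have mean $c$. The {\it shortfall} of a set $G$ of slots is the vector
\[
\zeta(G)=\sum_{t\in G}\zeta_t,\qquad \zeta_t=(c,\dots,c)-\omega_t .
\]
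Let $\Gamma$ be the covariance matrix of $\zeta_t$, and let $\mathcal S$ be its range. Almost surely $\zeta_t\in\mathcal S$.

A block has a shortfall of order $\sqrt K$. We pass half of it to the next frame, half of the resulting shortfall two frames ahead, half of that result four frames ahead, and so on. Each step averages two independent vectors and roughly halves the variance. To pass on a shortfall, we postpone packets whose slots have that shortfall.

\subsection{Selecting slots}

\begin{lemma}\label{lem:select}
There is a constant $\kappa_0$ with the following property. Let $s$ be a power of two, and let $v\in\mathcal S$ satisfy $|v|\le\kappa_0s$. After observing $2Ms$ new slots, the destinations can select a set $G$ of exactly $Ms$ of them, using $O(1+|v|^2/s)$ feedback bits, so that
\[
\E\zeta(G)=v,\qquad\|\zeta(G)-v\|_8=O(\sqrt s).
\]
\end{lemma}

\begin{IEEEproof}
Let $\gamma_m$ be column $m$ of $\Gamma$ divided by $c(1-c)$. Since $\zeta_t^{(m)}$ takes only two values, $\E[\zeta_t\mid\zeta_t^{(m)}]=\zeta_t^{(m)}\gamma_m$. The vectors $\gamma_m$ span $\mathcal S$, so $v=\sum_m\alpha_m\gamma_m$ with $|\alpha_m|\le C|v|$.

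Assign $2s$ slots to destination $m$. Cut them into $s/B$ pairs of runs of length $B$, where $B\le s$ is a power of two. For each pair, let $\Delta$ be the shortfall of the first run minus that of the second. Destination $m$ announces the sign of $\Delta^{(m)}$, counting zero as positive. Multiply this sign by an independent shared random sign of mean $\theta$. Select the first run if the product is positive, and the second otherwise.

The expected shortfall of the runs selected for $m$ is $\theta g\gamma_m$, where by \eqref{eq:khin}
\[
g=\frac{s}{2B}\,\E|\Delta^{(m)}|\ge\frac{\kappa_1s}{\sqrt B}
\]
for a constant $\kappa_1$. Take the largest admissible $B$ with $\kappa_1s/\sqrt B\ge|\alpha_m|$. It exists if $\kappa_0$ is small. Put $\theta=\alpha_m/g\in[-1,1]$. Summing over $m$ gives $\E\zeta(G)=v$.

By maximality, either $B=s$ or $s/B<2\alpha_m^2/(\kappa_1^2s)$. This bounds the feedback. The pairs are independent, and each contributes a vector with $L^8$ norm $O(\sqrt B)$. Inequality \eqref{eq:burk} gives the last claim.
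\end{IEEEproof}

\subsection{The policy}

For $0\le j\le J$, put
\[
\eta_j=h\,2^{(J-j)/2},\qquad\mu_j=h\,2^{3(J-j)/4}.
\]
Here $\eta_j$ will be the size of the shortfall after $j$ steps, and $\mu_j$ is a safety margin. Let $s_j$ be the least power of two that is at least $\eta_j^2/J+\mu_j$. Since $\eta_j^2=K2^{-j}$,
\begin{equation}\label{eq:sum}
\sum_{j<J}s_j/\eta_j^2=O(1),\qquad\sum_{j<J}2^js_j=O(K).
\end{equation}
Define
\[
P_0=K,\qquad P_{j+1}=P_j+2Ms_j,\qquad N_j=\lfloor(P_j-\mu_j)/c\rfloor .
\]
Then $2Ms_j\le N_{j+1}-N_j=O(s_j)$. Frame $i$ admits $P=P_J$ packets and proceeds as follows.

\begin{enumerate}
\item {\it Opening.} The first $K$ packets form the {\it working set}. The source spends $N_0$ slots on coded packets of this set.
\item {\it Stages $j=0,\dots,J-1$.} Stage $j$ lasts $N_{j+1}-N_j$ slots. First, $2Ms_j$ new packets are each given one slot, uncoded. Lemma \ref{lem:select} is applied to these slots with a target $v_j(i)$, defined below. The packets of the selected slots form {\it parcel} $(i,j)$ and are set aside. The other new packets join the working set, and so does parcel $(i-2^j,j)$. The remaining slots carry coded packets of the enlarged working set.
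\item {\it Closing.} Coded packets of the working set are sent in rounds of $h$ slots. After each round, every destination sends one bit saying whether its equations have full rank. When all do, the working set departs.
\end{enumerate}

Frames $i\le0$ are simulated from shared randomness, with dummy packets. Frames end at stopping times, so we may regard each frame as drawing on its own independent sequence of channel and random variables.

After $j$ stages the working set has $P_j$ packets. Exactly $N_j$ slots have been spent on it, some of them in earlier frames. Let $y_j(i)$ be the shortfall of those slots. Write the shortfall of the slots of parcel $(i,j)$ as $v_j(i)+\nu'_j(i)$. Write that of all other slots of the stage as $-v_j(i)+\nu_j(i)$. Then
\begin{equation}\label{eq:y}
y_{j+1}(i)=y_j(i)-v_j(i)+v_j(i-2^j)+\nu_j(i)+\nu'_j(i-2^j).
\end{equation}
We choose the targets by tracking the linear recursion with $z_0=y_0$ and
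\begin{equation}\label{eq:z}
z_{j+1}(i)=\tfrac12z_j(i)+\tfrac12z_j(i-2^j)+\nu_j(i)+\nu'_j(i-2^j).
\end{equation}
Each destination reports its coordinate of the opening shortfall, and of the two shortfalls of each stage, rounded to a multiple of $h/J^2$. Run \eqref{eq:z} on the rounded values and project the result onto $\mathcal S$. Since $z_j(i)\in\mathcal S$, this gives a publicly known vector $\hat z_j(i)$ with
\begin{equation}\label{eq:round}
|\hat z_j(i)-z_j(i)|=O(h/J).
\end{equation}
The target is
\[
v_j(i)=\tfrac12\hat z_j(i)\,\one\{|\hat z_j(i)|\le2\kappa_0s_j\}.
\]

By induction on $j$, the vectors $y_j(i)$, $z_j(i)$ and $v_j(i)$ depend only on the openings and the stages before $j$ of frames $i-2^j+1,\dots,i$. They do not depend on the coding coefficients. The policy is therefore causal and stationary in $i$, and its frame lengths have the independence required in Lemma \ref{lem:queue} with $D=2^J$.

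\subsection{Expected service time and feedback}

Fix a frame $i$ and a destination $m$. After $j$ stages, the size of the working set minus the number of receptions concerning it is
\[
d_j=P_j-cN_j+y_j^{(m)}(i)\in\mu_j+y_j^{(m)}(i)+[0,1].
\]

\begin{lemma}\label{lem:xi}
There is a random variable $\Xi\ge0$, independent of the coding coefficients, such that $\|\Xi\|_2=O(h)$, $d_J\le\Xi$, and $d_j\ge J-j-\Xi$ for $0\le j<J$.
\end{lemma}

\begin{IEEEproof}
Unroll \eqref{eq:z}. The vector $z_j(i)$ is a sum of $2^j$ opening shortfalls with weight $2^{-j}$ and, for each $l<j$, of $2^{j-l}$ terms $\nu_l$ or $\nu'_l$ with weight $2^{l+1-j}$. For fixed $l$ these terms come from distinct frames. Conditionally on all openings and all stages before $l$, they are independent. By Lemma \ref{lem:select} they have conditional mean zero and $L^8$ norm $O(\sqrt{s_l})$. Ordered by stage and then by frame, the terms are martingale differences. Hence \eqref{eq:burk} and \eqref{eq:sum} give
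\begin{equation}\label{eq:mom}
\|z_j(i)\|_8^2\le C\Big(2^{-j}K+\sum_{l<j}2^{l-j}s_l\Big)=O(\eta_j^2).
\end{equation}
By \eqref{eq:round}, the same bound holds for $\hat z_j(i)$. If $z$ is either vector and $\kappa$ is fixed, then
\begin{equation}\label{eq:tail}
\big\|\,|z|\one\{|z|>\kappa\mu_j\}\big\|_2\le\frac{\|z\|_8^4}{(\kappa\mu_j)^3}=O\big(h2^{-(J-j)/4}\big).
\end{equation}

Put $e_j=z_j/2-v_j$. Since $s_j\ge\mu_j$, the bounds \eqref{eq:round} and \eqref{eq:tail} give $\sum_{j<J}\|e_j(i)\|_2=O(h)$. Subtracting \eqref{eq:z} from \eqref{eq:y} yields
\[
y_{j+1}(i)-z_{j+1}(i)=y_j(i)-z_j(i)+e_j(i)-e_j(i-2^j).
\]
Thus $e^*=\max_j|y_j(i)-z_j(i)|$ satisfies $\|e^*\|_2=O(h)$. Choose a constant $C\ge1$ with $\mu_j/2\ge J-j-C$ for all $j$. By \eqref{eq:mom} and \eqref{eq:tail}, the variable
\[
\Xi=C+h+e^*+|z_J(i)|+\sum_{j<J}|z_j(i)|\one\{|z_j(i)|>\mu_j/2\}
\]
has the required properties.
\end{IEEEproof}

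We now bound the length of the closing. Condition on everything before the closing except the coding coefficients. Remove from the unknowns the packets that destination $m$ received uncoded, and list the rest in the order in which they joined the working set. After $j$ stages, let there be $n_j$ unknowns and $k_j$ received coded packets. Then $d_j=n_j-k_j$. Put $n_{-1}=k_{-1}=d_{-1}=0$.

For $0\le j\le J$, at most $2^{n_J-n_{j-1}}$ binary vectors have their first nonzero coordinate in $(n_{j-1},n_j]$. Such a vector satisfies each of the last $k_J-k_{j-1}$ homogeneous equations independently with probability $1/2$. Let $\rho$ be the dimension of the kernel of the received equations. Under our conditioning, Lemma \ref{lem:xi} gives
\[
\E2^{\rho}\le1+\sum_{j=-1}^{J-1}2^{d_J-d_j}\le3\cdot2^{2\Xi}.
\]
Hence $\Pr\{\rho\ge2\Xi+l\}\le3\cdot2^{-l}$, and unconditionally $\|\rho\|_2=O(h)$. Each closing slot reduces a nonzero kernel with probability at least $c/2$. The length of the closing therefore has $L^2$ norm $O(h)$, and
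\[
\E\tau_i\le P/c+O(h),\qquad2^J\Var\tau_i=O(K).
\]
Also $\tau_i\ge N_J\ge K$. By \eqref{eq:sum}, both $P$ and the total size of the stored parcels are $O(K)$. All hypotheses of Lemma \ref{lem:queue} hold.

It remains to count the feedback. By \eqref{eq:mom}, selection in stage $j$ uses $O(1+\eta_j^2/s_j)=O(J)$ bits on average. There are $O(J)$ rounded reports. Each is an integer with second moment $O(KJ^4/h^2)=O(2^JJ^4)$, and so takes $O(J)$ bits on average in a prefix code. The closing uses $O(1)$ bits on average. The time and format of every message are determined by $U$ and the earlier messages. The entropy per frame is thus $O(J^2)$, which proves the tied upper bound.

\section{Lower bounds}\label{sec:lower}

In this section the policy is arbitrary. It has backlog at most $Q\ge1$ at an arrival rate $\lambda\ge c-\delta$, and we assume $\delta Q\ge1$.

\subsection{Information about the buffer}\label{sec:rank}

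Once $(U,F^t)$ is fixed, $X_1,\dots,X_t$ are fixed functions of the packet contents, which are still uniform. Let $\hat H$ denote entropy over the contents, in units of one packet. For any set $A$ of slots, define
\[
r_t(A)=\hat H\big((X_s)_{s\in A,\,s\le t}\mid\text{contents of }\D_t\big).
\]
The set function $r_t$ is determined by $(U,F^t)$. For a set function $r$ and $s\in A$, write $\nabla_sr(A)=r(A)-r(A\setminus\{s\})$. When $s\le t$, the quantity $\nabla_sr_t(A)$ is the entropy of $X_s$ given the contents of $\D_t$ and the other inputs in $A$ up to time $t$. Conditioning reduces entropy. With the chain rule, this gives two properties for every $A$.
\begin{enumerate}
\item[(I)] $\nabla_sr_t(A)$ is zero for $t<s$. For $t\ge s$ it lies in $[0,1]$ and is nonincreasing in $t$.
\item[(II)] $\sum_{s\in A}\nabla_sr_t(A)\le r_t(A)\le|\R_t|$.
\end{enumerate}

Let $A_m=\{s:\sigma_s^{(m)}=1\}$. Destination $m$ can decode $\D_t$, so its receptions up to time $t$ have entropy $|\D_t|+r_t(A_m)$. Its {\it waste}
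\begin{equation}\label{eq:waste}
w_m(t)=\sum_{s\le t}\omega_s^{(m)}-|\D_t|-r_t(A_m)
\end{equation}
is therefore nondecreasing and starts at zero. The buffer grows by at most one packet per slot, so $|\R_T|^2\le2\sum_{t\le T}|\R_t|$. Hence $\E|\R_T|=o(T)$, and
\begin{equation}\label{eq:wrate}
\E w_m(T)\le\delta T+o(T)\qquad\text{if }q_m=q.
\end{equation}
For such an $m$, the process $|\R_t|-r_t(A_m)$ is nonnegative, and its increment is at least the number of arrivals minus $\omega_t^{(m)}$. It dominates the single-destination retransmission queue, whose stationary mean is $\lambda(1-c)/\delta$ when $\lambda=c-\delta$. This is the bound quoted after Theorem \ref{thm:main}.

Let $\pi$ be the law of a random set that contains each element of a finite ground set independently with probability $q$. We use the Donsker--Varadhan inequality \cite{BLM}: for any law $\pi'$ and real function $g$,
\begin{equation}\label{eq:dv}
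\E_{\pi'}g\le D(\pi'\|\pi)+\log\E_\pi e^g .
\end{equation}

\subsection{One destination}

The next lemma adapts Lubell's random chain argument \cite{Lub}.

\begin{lemma}\label{lem:chain}
Let $r$ be a function on the subsets of an $n$-set. Suppose that $0\le\nabla_sr\le1$ and $\sum_{s\in Y}\nabla_sr(Y)\le\rho$ for all $Y$, where $\rho>0$. For any real $y$ and any $w\ge0$, the family
\[
\mathcal E=\{Y:|Y|\ge2\rho,\ y\le|Y|-r(Y)\le y+w\}
\]
satisfies $\pi(\mathcal E)\le C(w+1)/\sqrt n$.
\end{lemma}

\begin{IEEEproof}
Start from the full set and delete its elements in uniformly random order. Each deletion lowers $|Y|-r(Y)$ by an amount in $[0,1]$. From a set in $\mathcal E$, the conditional mean of this amount is at least $1/2$. The total decrease over all steps that start in $\mathcal E$ is at most $w+1$. The expected number of visits to $\mathcal E$, which equals $\sum_{Y\in\mathcal E}\binom n{|Y|}^{-1}$, is therefore at most $2(w+1)$. Multiply by the largest point probability of the binomial law, which is $O(n^{-1/2})$.
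\end{IEEEproof}

\begin{theorem}\label{thm:one}
On every channel, $fQ\ge\kappa\log x$ once $x$ exceeds a constant.
\end{theorem}

\begin{IEEEproof}
Let $q_1=q$ and $L=\lceil40Q/c\rceil$. Apart from two end pieces, cut $[1,T]$ into windows $(t,t+L]$. Choose the offset so that the average of $\E|\R_{t+L}|$ over the windows is at most $Q+o(1)$. For a window, let $Y$ be the set of its slots in which destination 1 receives. Call the window good if
\[
|\R_{t+L}|\le cL/4,\qquad|Y|\ge cL/2,\qquad w_1(t+L)-w_1(t)\le10\delta L.
\]
By Markov's and Chebyshev's inequalities and \eqref{eq:wrate}, each condition fails with average probability at most $1/10+o(1)$. For large $T$, the average probability of a good window is at least $1/2$.

Condition on $\mathcal P=(U,F^t,\sigma_1,\dots,\sigma_t)$. Then $Y$ has law $\pi$ on the slots of the window with $a_s=1$. Let $\phi$ be the feedback sent during the window. The pair $(\mathcal P,\phi)$ determines $|\R_{t+L}|$ and the function
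\[
r(Y')=r_{t+L}\big((A_1\cap[1,t])\cup Y'\big).
\]
By \eqref{eq:waste}, it also determines a number $y$ such that
\[
|Y|-r(Y)=y+w_1(t+L)-w_1(t).
\]
If $|\R_{t+L}|\le cL/4$, let $\mathcal E$ be the family in Lemma \ref{lem:chain} with $\rho=cL/4$ and $w=10\delta L$. The lemma applies by (I) and (II). Otherwise let $\mathcal E$ be empty. In a good window, $Y\in\mathcal E$. The family is empty unless its ground set has at least $cL/2$ elements, so in all cases
\[
\pi(\mathcal E)\le\varepsilon:=Cx^{-1/2}.
\]

Apply \eqref{eq:dv} to the law of $Y$ given $(\mathcal P,\phi)$, with $g=\log(1/\varepsilon)\one_{\mathcal E}$, and average. This gives
\[
\Pr\{Y\in\mathcal E\}\log(1/\varepsilon)\le I(Y;\phi\mid\mathcal P)+\log2\le H(\phi\mid U,F^t)+\log2 .
\]
Sum over the windows and let $T\to\infty$. For $\varepsilon<1$ we obtain $fL\ge\frac12\log(1/\varepsilon)-\log2$, and the result follows.
\end{IEEEproof}

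\subsection{Two tied destinations}

At a tie, one function $r_t$ is evaluated at two sets with the same law. A systematic difference between the two values must be paid for in feedback. We measure this difference on many time scales at once, following the multiscale test-function idea of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. We need a concentration bound, which is proved in Appendix \ref{app:conc} by the entropy method \cite{BLM}.

\begin{lemma}\label{lem:conc}
Suppose that a set function $\Phi$ satisfies $|\nabla_s\Phi(A)|\le\beta$ for $s\in A$, and $\sum_{s\in A}(\nabla_s\Phi(A))^2\le v$, for every $A$. Then
\[
\log\E_\pi\exp\big(\theta(\Phi-\E_\pi\Phi)\big)\le e\,\theta^2v\qquad\text{for }|\theta|\le1/\beta .
\]
\end{lemma}

\begin{theorem}\label{thm:two}
On a tied channel, $fQ\ge\kappa\log^2x$ once $x$ exceeds a constant.
\end{theorem}

\begin{IEEEproof}
Let destinations 1 and 2 tie. Then $S_t=\sum_{s\le t}(\omega_s^{(1)}-\omega_s^{(2)})$ is a nondegenerate random walk with mean zero. By \eqref{eq:waste},
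\begin{equation}\label{eq:diff}
r_t(A_1)-r_t(A_2)=S_t-w_1(t)+w_2(t).
\end{equation}

{\it The test function.} Let $\ell$ range over the powers of two in $[Q,Q\sqrt x]$. There are $n$ of them, where $|n-\frac12\log_2x|\le1$. Let $\ell_*$ be the largest, and let $T$ be a multiple of $2\ell_*$. For each $\ell$, partition $[1,T]$ into intervals $I$ of length $2\ell$. Let $\chi_I$ equal $-1$ on the first half of $I$, $+1$ on the second half, and zero elsewhere. Let $\epsilon_I\in\{-1,1\}$ be the sign of $\sum_t\chi_I(t)S_t$. Define
\[
b(t)=\sum_\ell\sum_{|I|=2\ell}\frac{\epsilon_I\chi_I(t)}{\sqrt\ell},
\qquad
\Phi(A)=\sum_{t\le T}b(t)r_t(A).
\]
Consider the sum of $b$ over an interval $G$. Each $\chi_I$ has sum zero, so at most two intervals contribute at each scale. Each contributes at most $\min(\ell,|G|)/\sqrt\ell$. Summing geometric series gives
\begin{equation}\label{eq:holder}
\Big|\sum_{t\in G}b(t)\Big|\le\min\big(14\sqrt{|G|},\,\beta\big),\qquad\beta=7\sqrt{\ell_*}.
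\end{equation}

{\it A lower estimate.} The sum $\sum_t\chi_I(t)S_t$ weights the increments of $S$ by $1,2,\dots,\ell,\dots,2,1$. By \eqref{eq:khin}, its expected absolute value is at least a constant times $\ell^{3/2}$. Hence $\E\sum_tb(t)S_t\ge\kappa_2nT$ for a constant $0<\kappa_2\le1$. Since $w_m$ is nondecreasing, summation by parts and \eqref{eq:holder} give $|\sum_tb(t)w_m(t)|\le\beta w_m(T)$. Also $\beta\delta\le7x^{-1/4}\le7$. By \eqref{eq:wrate} and \eqref{eq:diff},
\begin{equation}\label{eq:low}
\E[\Phi(A_1)-\Phi(A_2)]\ge(\kappa_2n-14)T-o(T).
\end{equation}

{\it An upper estimate.} Fix any $A$ and $s\in A$. By (I), the set $G_y=\{t\le T:\nabla_sr_t(A)>y\}$ is an interval for $0<y<1$, and
\[
\nabla_s\Phi(A)=\int_0^1\sum_{t\in G_y}b(t)\,dy.
\]
By \eqref{eq:holder} and Jensen's inequality, $|\nabla_s\Phi(A)|\le\beta$ and
\[
(\nabla_s\Phi(A))^2\le196\int_0^1|G_y|\,dy=196\sum_{t\le T}\nabla_sr_t(A).
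\]
By (II), Lemma \ref{lem:conc} applies with $v=196\sum_{t\le T}|\R_t|$. This bound does not grow with the number of scales.

Both $\Phi$ and $v$ are determined by $V=(U,F^T,(\epsilon_I))$. There are at most $T/Q$ signs. Each set $A_m\cap[1,T]$ has law $\pi$ and is independent of $U$, so
\[
I(A_m\cap[1,T];V)\le H(F^T\mid U)+T/Q.
\]
Apply \eqref{eq:dv} conditionally on $V$, using $g=\theta(\Phi-\E_\pi\Phi)$ for $A_1$ and $-g$ for $A_2$. When the two inequalities are averaged and added, $\E_\pi\Phi$ cancels. For $0<\theta\le1/\beta$ we obtain
\[
\theta\,\E[\Phi(A_1)-\Phi(A_2)]\le2H(F^T\mid U)+2T/Q+2e\theta^2\E v.
\]
Combining this with \eqref{eq:low} and letting $T\to\infty$ gives
\[
\kappa_2n-14\le\frac{2(f+1/Q)}\theta+1100\,\theta Q.
\]
Take $\theta=\kappa_2n/(2200Q)$. The assumption $\delta Q\ge1$ means that $x\le Q$, so $\theta\beta\le nx^{-1/4}/300\le1$. Therefore
\[
fQ+1\ge\frac{\kappa_2n}{4400}\Big(\frac{\kappa_2n}2-14\Big),
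\]
which proves the claim for large $x$.
\end{IEEEproof}

Theorems \ref{thm:one} and \ref{thm:two} complete the proof of Theorem \ref{thm:main}. Applying Theorem \ref{thm:two} with $\delta=\max(c-\lambda,1/Q)$ gives the following.

\begin{cor}\label{cor:gap}
On a tied channel, every policy with backlog at most $Q\ge1$ and feedback rate $f$ satisfies
\[
\max(c-\lambda,1/Q)\ge Q^{-1/2}\exp\big(-C\sqrt{1+fQ}\big).
\]
\end{cor}

\section{Example}

In the first numerical example of \cite{SE}, the links are independent given the set of transmitters. Source 1 has $q_1=0.8-0.2p_2$ and $q_2=0.7-0.1p_2$, and source 2 is symmetric. The Shannon rates are $p_1(0.7-0.1p_2)$ and $p_2(0.7-0.1p_1)$. Both increase when $(p_1,p_2)$ is scaled up. At every Pareto-optimal point with positive rates, one source therefore always transmits, and the channel of the other is tied. At the point $(0.6,0.6)$, which maximizes the sum rate, both channels are tied.

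At this point random linear coding with blocklength $K$ loses order $K^{-1/2}$ in throughput. Its acknowledgements carry $O(\log K)$ bits per block. By Corollary \ref{cor:gap}, every policy with backlog $O(K)$ and that feedback rate loses at least $K^{-1/2-o(1)}$. Deferred coding with $h=1$ also has backlog $O(K)$. It uses $O(\log^2K)$ bits per block and loses only $O(1/K)$.

\section{Discussion}

The Shannon capacity region depends on the destinations only through the weakest one. The feedback needed to approach that region with a short queue also depends on whether there is a tie. With one bottleneck, the feedback need only say when to stop. With two, it must also identify packets whose postponement evens out the destinations, and it must do so on about $\log x$ time scales. In our policy each scale receives about a $1/\log x$ share of the buffer and uses about $\log x$ bits per frame. Theorem \ref{thm:two} shows that no code can improve the order of the total.

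Deferred coding holds a parcel of stage $j$ for $2^j$ frames. It gives small mean backlog, and hence small mean delay, but we claim no such bound for in-order delivery. It also requires the destinations to hear each other's feedback, either directly or through a reliable echo from the source. The lower bounds apply unchanged to policies restricted to private feedback or in-order departures. We have not determined the constants in Theorem \ref{thm:main} or their growth with $M$, and we have not treated sources that fall silent when empty.

\appendices

\section{Proof of Lemma \ref{lem:queue}}\label{app:queue}

Let $V_i$ be the number of packets still waiting just after the admission in frame $i$. Let $\Lambda_i$ be the number of arrivals during that frame. Then $V_1=0$ and $V_{i+1}=(V_i+\Lambda_i-P)^+$. Put $\bar\tau=\E\tau_i$. If $C_1$ is large, then
\[
P-\lambda\bar\tau\ge\delta K-O(h)\ge2h.
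\]

We bound $V_i$ by the sum of $D+1$ auxiliary queues. Each starts at zero and has updates of the form $V'\leftarrow(V'+\xi-h)^+$. The first is updated in every frame, with $\xi=\Lambda_i-\lambda\tau_i$. Each of the others is updated in one residue class of frames modulo $D$, with $\xi=\lambda(\tau_i-\bar\tau)$. The two increments in frame $i$ sum to at least $\Lambda_i-P$, so the bound follows by induction.

In every update, $\xi$ has conditional mean zero given $V'$. We now use Kingman's argument \cite{King}. An update raises $\E V'^2$ by at most $\E\xi^2+h^2-2h\E V'$. The long-run average of $\E V'$ is therefore at most $(\E\xi^2+h^2)/(2h)$. Since $Dh^2\le K$, the long-run average of $\E V_i$ is at most
\[
\frac{\bar\tau+h^2+D(\Var\tau_i+h^2)}{2h}=O(K).
\]

To pass from frames to slots, let $i'=\max(1,i-D+1)$. The variable $V_{i'}$ is independent of $\tau_i$. Since $|V_{l+1}-V_l|\le\tau_l+P$, we have $\|V_i-V_{i'}\|_2=O(DK)$. Hence
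\[
\E[\tau_iV_i]=\bar\tau\E V_i+\E[(\tau_i-\bar\tau)(V_i-V_{i'})]
\le\bar\tau\E V_i+O(K\sqrt{DK}),
\]
and the last term is $O(K^2)$. During frame $i$ the buffer holds at most $V_i+\tau_i+O(K)$ packets. Thus
\[
\sum_{t\le T}\E|\R_t|\le\sum_{i\le\lceil T/K\rceil}\big(\bar\tau\E V_i+O(K^2)\big).
\]
Dividing by $T$ shows that the backlog is $O(K)$.

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Write $\operatorname{Ent}Z=\E[Z\log Z]-\E Z\log\E Z$, and put $g=\theta\Phi$ with $0<\theta\le1/\beta$. Fix all coordinates except $s$. Let $g_1$ and $g_0$ be the values of $g$ with and without $s$. By Jensen's inequality, the entropy of $e^g$ in this coordinate is at most the covariance of $g$ and $e^g$. Since $|g_1-g_0|\le1$, that covariance is
\[
q(1-q)(g_1-g_0)(e^{g_1}-e^{g_0})\le e\,q\,(g_1-g_0)^2e^{g_1}.
\]
Under a product measure, entropy is at most the sum of the expected one-coordinate entropies \cite{BLM}. Therefore
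\[
\operatorname{Ent}e^g\le e\,\theta^2\,\E\Big[e^g\sum_{s\in A}(\nabla_s\Phi(A))^2\Big]\le e\,\theta^2v\,\E e^g .
\]
This says that the derivative of $\theta^{-1}\log\E e^{\theta\Phi}$ is at most $ev$. Integrating from zero proves the claim for positive $\theta$. For negative $\theta$, replace $\Phi$ by $-\Phi$.

\begin{thebibliography}{99}

\bibitem{SE} B.~Shrader and A.~Ephremides, ``On the Shannon capacity and queueing stability of random access multicast,'' arXiv:0705.3058, 2007.

\bibitem{DFT} M.~Durvy, C.~Fragouli, and P.~Thiran, ``Towards reliable broadcasting using ACKs,'' in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{SSM} J.~K. Sundararajan, D.~Shah, and M.~M\'edard, ``Feedback-based online network coding,'' arXiv:0904.1730, 2009.

\bibitem{SES} B.~T. Swapna, A.~Eryilmaz, and N.~B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724, 2011.

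\bibitem{JKW} G.~Joshi, Y.~Kochman, and G.~Wornell, ``The effect of block-wise feedback on the throughput-delay trade-off in streaming,'' arXiv:1403.0259, 2014.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{Stop} K.~F. Trillingsgaard, W.~Yang, G.~Durisi, and P.~Popovski, ``Common-message broadcast channels with feedback in the nonasymptotic regime: Stop feedback,'' arXiv:1607.03519, 2016.

\bibitem{Full} K.~F. Trillingsgaard, W.~Yang, G.~Durisi, and P.~Popovski, ``Common-message broadcast channels with feedback in the nonasymptotic regime: Full feedback,'' arXiv:1706.07731, 2017.

\bibitem{RE} R.~Rao and A.~Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inform. Theory}, vol.~34, pp.~918--930, 1988.

\bibitem{Bur} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol.~1, pp.~19--42, 1973.

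\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Lub} D.~Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol.~1, p.~299, 1966.

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol.~4, pp.~259--264, 1984.

\bibitem{King} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, pp.~315--324, 1962.

\end{thebibliography}

\end{document}
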